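# When Does Fairness Cost Freshness? A Critical Load for Busy-Period Preemption in Multi-source Energy Harvesting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a bufferless transmitter that is shared by $N\ge2$ Poisson sources, has exponential service times, and harvests Poisson energy packets into a finite battery while idle. Comparisons of three preemption disciplines in this system have suggested a trade-off between the sum of the sources' average Ages of Information (AoI) and fairness. We ask whether the trade-off persists among *all* disciplines that start service whenever possible and base preemption on the current busy period only. We derive the average AoI of every such discipline, and show that the Pareto optimal ones deliver the packet that maximizes a source-dependent affine function of its arrival time. With unequal source rates, always preempting (LCFS-PS) can be improved for all sources at once. With equal rates, LCFS-PS minimizes the largest average AoI at every load. However, it minimizes the sum if and only if the load is at most a critical value, which we determine exactly for every $N$, harvesting rate and battery capacity. Above this load, every sum-optimal discipline gives identical sources unequal ages. Finally, for arbitrary rates, one random priority discipline is within two mean service times of optimal for both the mean and the maximum of the sources' average ages.

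## I. Introduction

In a status update system, a transmitter reports measurements of physical processes to a destination that needs them to be recent. The AoI of a process is the time since the generation of the newest measurement that the destination holds [2]. When several sources share a transmitter powered by energy harvesting (EH), they compete for both its server and its battery. A designer then wants a small sum of average ages (the sum-AoI), and also wants no source to be left much staler than the others.

Abd-Elmagid and Dhillon [1] analyzed such a transmitter under three last-come-first-served (LCFS) disciplines: no preemption (LCFS-WP), preemption by any arrival (LCFS-PS), and preemption by arrivals from the same source (LCFS-SA). LCFS-PS gave the smallest ages, but compared unfavorably in Jain's fairness index. From their numerical results, they concluded that there is a fundamental trade-off between sum-AoI and fairness.

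A comparison of three disciplines cannot show whether this conflict belongs to the system or to the disciplines chosen. We therefore ask: *if the transmitter may use any preemption rule within a busy period, does it have to choose between sum-AoI and fairness, and how much is at stake?*

### A. Related Work

For transmitters with a reliable energy supply, multi-source AoI has been analyzed under source-agnostic preemption [3], [4], fixed priorities [5], and source-aware packet management [6]. Doğan and Akar [7] computed the AoI distribution when the preemption probability depends on the pair of sources involved. Moltafet *et al.* treated same-source preemption with a constant probability [8], and with a probability that depends on the elapsed service time [9], tuning the parameters numerically. For EH transmitters, the single-source version of our model was solved in [13] and the multi-source version in [1].

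Several of these works allow more general service laws than we do, but each evaluates a prescribed family of disciplines. The preemption rules of [1], [4] and [7]–[9] all belong to the class over which we optimize. Optimal preemption of a single stream is studied in [10], [11]. To our knowledge, the optimal multi-source rules in our class have not been characterized, even without EH.

Two earlier results suggest that symmetric systems should have no conflict between sum-AoI and fairness. Under LCFS-PS with a fixed total rate, equal source rates minimize the sum-AoI [4]. With synchronized arrivals and exponential service, one policy that observes the current ages minimizes all symmetric nondecreasing age penalties simultaneously [12]. In our setting, this expectation is correct exactly up to a critical load.

Our method is in the spirit of the achievable region approach to queues [14] and of the geometry of reduced-form auctions [15]. We also use reversibility [18], Edmonds' description of polymatroid bases [16], and Fujishige's lexicographically optimal base [17].

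### B. Contributions

All optimality statements refer to the class in Definition 1, whose members consult neither the battery level nor earlier busy periods when deciding to preempt.

*The average AoI and the Pareto optimal disciplines.* The average AoI of a source depends on the discipline through only two numbers (Theorem 1). This gives a necessary and sufficient index condition for weak Pareto optimality (Theorem 2). In particular, when the rates are unequal, some discipline makes every source strictly fresher than all three disciplines of [1].

*An exact critical load.* For equal rates, one discipline minimizes both the sum and the maximum of the average ages if and only if the load satisfies $\rho\le\rho^\star$ (Theorem 3 and Corollary 3). The value $\rho^\star$ solves an explicit equation. For every battery capacity, it lies within $3/2$ of $2N(1+1/\beta)$, where $\beta$ is the normalized harvesting rate.

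*A uniform bound on the trade-off.* For arbitrary rates, one random priority discipline is within two mean service times of optimal for the mean of the $k$ largest average ages, simultaneously for all $k$ (Theorem 4). This discipline does not depend on the harvesting rate or the battery capacity.

## II. System Model

### A. Network Model

We use the model of [1], with time measured in mean service times. Source $i\in\{1,\dots,N\}$, where $N\ge2$, generates update packets as a Poisson process of rate $\rho_i>0$. We write $\rho_A=\sum_{i\in A}\rho_i$ for a set $A$ of sources, and $\rho$ for the total load. There is one server with $\mathrm{Exp}(1)$ service times and no waiting room.

Energy packets arrive as a Poisson process of rate $\beta$. They are stored only if the server is idle and the battery, of capacity $B\ge1$, is not full. A delivery consumes one energy packet, and a preemption consumes none. All arrival processes and service times are independent. We write $\beta=\infty$ for a non-EH transmitter, which never lacks energy.

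Let $\Delta_i$ be the long-run time average of the AoI of source $i$. Averages over sources are written $\langle x_i\rangle=\frac1N\sum_i x_i$.

### B. Queueing Disciplines Considered in this Paper

An update that finds the server idle is lost if the battery is empty. Otherwise it starts a *busy period*, which ends with one delivery. By memorylessness, the length $S$ of a busy period is $\mathrm{Exp}(1)$ whatever preemptions occur.

We describe a packet of the busy period by $(i,t)$, where $i$ is its source and $t$ is its arrival time measured from the start of the period. The first packet has $t=0$ and comes from source $i$ with probability $\rho_i/\rho$. The others are the Poisson arrivals in $(0,S)$.

**Definition 1.** A *discipline* decides, at each arrival during a busy period, whether the new packet replaces the one in service or is discarded. The decision may be randomized, and may depend in any measurable way on the packets and decisions of the current busy period so far. The same rule is applied independently in every busy period.

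LCFS-WP, LCFS-PS and LCFS-SA are examples. Another is the *priority discipline* for a ranking of the sources, in which an arrival preempts if its source ranks at least as high as the source in service. We identify two disciplines if they almost surely deliver the same packet.

## III. Problem Statement and Solution Approach

We compare the minimization of $\sum_i\Delta_i$ with that of $\max_i\Delta_i$, which is the min-max fairness criterion. A discipline is *weakly Pareto optimal* if no other discipline makes every $\Delta_i$ strictly smaller.

Our approach treats preemption as the selection of one packet from each busy period. Let $(I,U)$ be the delivered packet, and define

$$q_i=\Pr(I=i),\qquad u_i=\mathbb E\big[U\,\mathbf 1\{I=i\}\big].$$

Let $V$ be the arrival time of the last packet of the busy period. Then $U\le V$, and $U=V$ almost surely only under LCFS-PS. By memorylessness,

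$$\Pr(V=0)=\frac1{1+\rho},\qquad \Pr(V>t)=\bar u\,e^{-t}\quad(t\ge0),\qquad \bar u:=\mathbb E[V]=\frac{\rho}{1+\rho}.\tag{1}$$

A *selection rule* chooses $(I,U)$, possibly at random, after seeing the entire busy period. Let $\mathcal K\subset\mathbb R^{2N}$ be the set of vectors $(q,u)$ produced by selection rules. The next proposition shows that this foresight gives no advantage.

**Proposition 1.** *The set $\mathcal K$ is compact and convex, and each of its points is attained by a discipline.*

*Proof:* See Appendix A. ∎

## IV. The Average AoI and the Pareto Optimal Disciplines

### A. The Average AoI of an Arbitrary Discipline

Observed only during idle time, the number of vacant battery slots is a birth-death chain on $\{0,\dots,B\}$ with birth rate $\rho$ and death rate $\beta$. With $r=\rho/\beta$ and $Z_k=\sum_{j=0}^k r^j$, its stationary law is $\pi^B(k)=r^k/Z_B$. Start this chain from $Y_0\sim\pi^B$, and let $Y_n$ be its state just after the $n$-th death. Define

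$$\ell_n=\frac1\beta+\frac{\Pr(Y_n=0)}{\rho},\qquad \ell_\infty=\frac1\beta+\frac1{\rho Z_{B-1}}=\frac{Z_B}{\rho Z_{B-1}},\qquad c=\frac1{1+\ell_\infty},$$

$$H(q)=1+(1-c)\Big(1+\sum_{n\ge0}q(1-q)^n\ell_n\Big),\qquad 0<q\le1.\tag{2}$$

For $\beta=\infty$, we set $\ell_n=\ell_\infty=1/\rho$, so that $H\equiv1+1/\rho$.

**Theorem 1.** *Under any discipline, $\Delta_i=\infty$ if $q_i=0$, and otherwise*

$$\Delta_i=c+\frac{H(q_i)-u_i}{q_i}.\tag{3}$$

*Proof:* See Appendix B. ∎

The battery enters (3) only through $c$ and $H$, and the discipline only through $(q_i,u_i)$. We need the following properties of $H$.

**Proposition 2.** *We have $H(q)=\sum_{n\ge0}h_n(1-q)^n$, where $h_0=1+(1-c)(1+\ell_0)$ and $h_n=(1-c)(\ell_n-\ell_{n-1})\ge0$ for $n\ge1$. In particular, $H$ extends to a continuous, nonincreasing, convex function on $[0,1]$. Moreover,*

$$1+\frac1\beta<H(1)\le H(0)\le1+\frac1\beta+\frac1\rho,\qquad \sum_{n\ge2}h_n\le\frac{h_0}8,\tag{4}$$

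*and each $\ell_n$, including $\ell_\infty$, is continuous and nonincreasing in $\rho$.*

*Proof:* See Appendix C. ∎

**Corollary 1.** *With $p_i=\rho_i/\rho$, the disciplines of [1] have*

$$\Delta_i^{\rm WP}=c+\frac{H(p_i)}{p_i},\qquad \Delta_i^{\rm SA}=\Delta_i^{\rm WP}-\frac{\rho_i}{1+\rho_i},\qquad \Delta_i^{\rm PS}=\Delta_i^{\rm WP}-\frac{\rho}{1+\rho}.$$

*Proof:* All three have $q_i=p_i$. Given $I=i$, the mean of $U$ is $0$ under LCFS-WP and $\bar u$ under LCFS-PS. Under LCFS-SA it is given by (1) with $\rho_i$ in place of $\rho$. ∎

**Remark 1.** The three disciplines divide the deliveries among the sources in exactly the same proportions, and the gaps between their ages do not depend on the battery. Corollary 1 also allows a closed form of $H$ to be read from [1, Theorem 1].

### B. The Pareto Optimal Disciplines

**Theorem 2.** *Consider a discipline with finite average ages, and let $x_i=\Delta_i-c-H'(q_i)$. It is weakly Pareto optimal if and only if, for some nonzero $b\in[0,\infty)^N$, it almost surely delivers a packet $(i,t)$ of the busy period that maximizes the index*

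$$b_i(x_i+t).\tag{5}$$

*For any weights $w_i>0$, the minimum of $\sum_iw_i\Delta_i$ is attained, and every minimizer has this form with $b_i=w_i/q_i$.*

*Proof:* See Appendix D. ∎

A minimizer is therefore implemented by preempting whenever the new packet has a larger index than the packet in service.

**Corollary 2.**

*(a) If the rates $\rho_i$ are not all equal, some discipline gives every source a strictly smaller average AoI than LCFS-PS, and hence than LCFS-SA and LCFS-WP.*

*(b) If the rates are equal, LCFS-PS is the unique minimizer of $\max_i\Delta_i$.*

*Proof:* (a) Suppose that LCFS-PS maximizes (5). If $b_i(x_i+t)>b_j(x_j+t)$ for some $t>0$, then with positive probability the last packet comes from source $j$ and closely follows a source-$i$ packet of larger index. This is a contradiction, so all the functions (5) coincide. Since $b\ne0$, all $x_i$ are equal. But $x_i=H(p_i)/p_i-H'(p_i)-\bar u$ is strictly decreasing in $p_i$, so the rates are equal. The claim now follows from Theorem 2.

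(b) For finite ages, (3) and the convexity of $H$ give

$$\max_i\Delta_i\ge\sum_iq_i\Delta_i=c+\sum_iH(q_i)-\mathbb E[U]\ge c+NH(1/N)-\bar u=\Delta^{\rm PS}.$$

Equality forces $U=V$ almost surely. ∎

## V. The Trade-off between Sum-AoI and Fairness

### A. Sources with Equal Rates

Let $\rho_i=\rho/N$ for all $i$. LCFS-PS is then perfectly fair and min-max optimal, so a trade-off exists exactly when it fails to minimize the sum-AoI. Define

$$K=\frac\rho2-\frac1{1+\rho}-\frac1{2\rho(1+\rho)^2},\qquad T=H\Big(\frac1N\Big)-\frac1NH'\Big(\frac1N\Big)+\frac1{2N^2}H''\Big(\frac1N\Big).\tag{6}$$

**Theorem 3.** *Let the rates be equal, and let $N\ge2$, $B\ge1$ and $\beta\in(0,\infty]$ be arbitrary.*

*(a) If $K\le NT$, then LCFS-PS is the unique minimizer of the sum-AoI.*

*(b) If $K>NT$, then LCFS-PS does not minimize the sum-AoI, and every minimizer satisfies $\min_i\Delta_i<\Delta^{\rm PS}<\max_i\Delta_i$.*

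*Proof:* See Appendix F. ∎

The sum-AoI is not a convex function of $(q,u)$, so part (a) does not follow from a local calculation. It rests on the following global inequality, which does not involve the battery. For a discipline with all $q_i>0$, put

$$z_i=Nq_i,\qquad \chi=\Big\langle\frac{(z_i-1)^2}{z_i}\Big\rangle=\Big\langle\frac1{z_i}\Big\rangle-1,\qquad \omega=\Big\langle\frac{((z_i-1)^+)^3}{z_i^2}\Big\rangle.$$

We have $0\le\omega\le\chi$, and $\omega=0$ only if all $z_i=1$.

**Proposition 3.** *Let the rates be equal.*

*(a) Every discipline with all $q_i>0$ satisfies*

$$\Big\langle\frac{u_i}{q_i}\Big\rangle\le\bar u+K\chi-\frac\rho8\,\omega.\tag{7}$$

*(b) The constant $K$ is best possible: along some family of disciplines, $0<\chi\to0$ and $\langle u_i/q_i\rangle=\bar u+K\chi+o(\chi)$.*

*Proof:* See Appendix E. ∎

**Remark 2.** With equal shares, $\langle u_i/q_i\rangle=\mathbb E[U]$, which LCFS-PS maximizes. A discipline can exceed this value by reserving the late part of long busy periods for some sources and giving them a smaller share of the deliveries. For a small imbalance $\chi$, the best gain is about $K\chi$, while the unequal shares cost about $NT\chi$.

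**Corollary 3.** *For fixed $N$, $B$ and $\beta$, the equation $K=NT$ has a unique root $\rho^\star$. With equal rates, one discipline minimizes both $\sum_i\Delta_i$ and $\max_i\Delta_i$ if and only if $\rho\le\rho^\star$. Further,*

$$2N\Big(1+\frac1\beta\Big)<\rho^\star<2N\Big(1+\frac1\beta\Big)+\frac32.\tag{8}$$

*Proof:* Differentiating the series in Proposition 2 gives

$$T=\sum_nh_n\Pr\big(\mathrm{Bin}(n,1/N)\le2\big)=1+(1-c)\big(1+\mathbb E[\ell_D]\big),$$

where $D$ is the number of Bernoulli$(1/N)$ trials before the third success. Hence $H(1)\le T\le H(0)$. Since $1-c=\ell_\infty/(1+\ell_\infty)$, Proposition 2 also shows that $T$ is continuous and nonincreasing in $\rho$. On the other hand, $K$ increases strictly and continuously from $-\infty$ to $\infty$. The first two claims follow, using Theorem 3 and Corollary 2(b).

At the root,

$$\rho^\star=2NT+\frac2{1+\rho^\star}+\frac1{\rho^\star(1+\rho^\star)^2}.\tag{9}$$

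By (4), $\rho^\star>2N(1+1/\beta)\ge4$. Using (4) again, $\rho^\star-2N(1+1/\beta)\le 2N/\rho^\star+2/5+1/100<3/2$. ∎

### B. Sources with Arbitrary Rates

Order the sources so that $\rho_1\le\dots\le\rho_N$. The probability that a busy period contains a packet from a set $A$ of sources is

$$g(A)=1-\frac{1-\rho_A/\rho}{1+\rho_A}=\frac{(1+\rho)\rho_A}{\rho(1+\rho_A)}.$$

Put $g_k=g(\{1,\dots,k\})$. Let $q_k^*$ be the slope on $[k-1,k]$ of the greatest convex minorant of the points $(k,g_k)$, $0\le k\le N$. Then $0<q_1^*\le\dots\le q_N^*$ and $\sum_kq_k^*=1$. This vector is the lexicographically optimal base of [17].

For a discipline $\mathcal D$, let $L_k(\mathcal D)$ be the mean of its $k$ largest average ages. Thus $L_1$ is the maximum and $NL_N$ is the sum-AoI.

**Theorem 4.** *There is a discipline $\mathcal D^*$ that draws a random priority ranking at the start of each busy period and has delivery shares $q^*$. It depends only on the rates $\rho_i$. For every $\beta$, every $B$, every discipline $\mathcal D$ and every $1\le k\le N$,*

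$$L_k(\mathcal D^*)\le L_k(\mathcal D)+\frac{2\rho}{1+\rho}.$$

*Proof:* See Appendix G. ∎

**Remark 3.** No additive guarantee of this kind holds for the three disciplines of [1]. Take $N=2$ and let $\rho_1\to0$ with $\rho$ fixed. Then $\Delta_1\to\infty$ and $q_1^*/p_1\to1+\rho$. By (3), their sum and maximum ages both exceed those of $\mathcal D^*$ by a factor that tends to $1+\rho$.

## VI. Numerical Results

This section evaluates the formulas above. When $B=1$ or $\beta=\infty$, the function $H$ is affine and $T=1+1/\beta+1/\rho$. Table I lists roots of (9) in these cases.

**Table I. The critical load $\rho^\star$.**

| | $N=2$ | $N=5$ |
|---|---|---|
| Non-EH transmitter | 5.11 | 11.07 |
| $\beta=1.5$, $B=1$ | 7.44 | 17.35 |

To see the trade-off above the critical load, take two equal-rate sources and a non-EH transmitter, and let $\rho\to\infty$. LCFS-PS gives the ages $(2,2)$. Now let only source 1 preempt during the first $\tau=\ln(5/2)$ time units of a busy period, and only source 2 afterwards. In the limit, $q_2=2/5$ and $U=S$, so (3) gives

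$$(\Delta_1,\Delta_2)=\Big(\frac53+\frac{2\tau}3,\ \frac52-\tau\Big)\approx(2.28,\,1.58).$$

The sum falls from $4$ to about $3.86$.

Table II considers unequal rates $(\rho_1,\rho_2)=(0.3,2.7)$, with the parameters $\rho=3$, $\beta=1.5$ and $B=2$ used in [1]. Here $c=9/16$ and $H(q)=7/4+(1-q)^2/36$. The discipline $\mathcal D^*$ gives priority to source 1. It improves on all three earlier disciplines in both the sum-AoI and Jain's index $\langle\Delta_i\rangle^2/\langle\Delta_i^2\rangle$.

**Table II. Average ages with unequal rates.**

| Discipline | $\Delta_1$ | $\Delta_2$ | Sum-AoI | Jain's index |
|---|---|---|---|---|
| LCFS-WP | 18.29 | 2.51 | 20.79 | 0.63 |
| LCFS-SA | 18.06 | 1.78 | 19.83 | 0.60 |
| LCFS-PS | 17.54 | 1.76 | 19.29 | 0.60 |
| $\mathcal D^*$ | 5.54 | 2.57 | 8.12 | 0.88 |

## VII. Conclusion

This paper optimized the multi-source EH transmitter of [1] over all preemption disciplines that use only the current busy period. The Pareto optimal disciplines are affine index rules, and LCFS-PS is among them only when the source rates are equal. For equal rates, sum-AoI and fairness conflict exactly when the load exceeds a critical value of about $2(1+1/\beta)$ per source. For any rates, a single discipline is within two mean service times of optimal for both the mean and the maximum of the average ages.

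The analysis uses exponential service and harvesting during idle time. It does not cover policies that refuse admissible packets, or that carry information between busy periods, such as policies that rotate the roles of the sources or observe their current ages.

## Appendix

### A. Proof of Proposition 1

A selection rule is described by the conditional probabilities $\varphi_j$ of choosing the $j$-th packet, given the busy period. Consider the measure on pairs (busy period, one of its packets) obtained from the law of the busy period and counting measure. Its total mass is $1+\rho$. The constraints $\varphi_j\ge0$ and $\sum_j\varphi_j=1$ define a convex, weak-\* compact subset of the corresponding $L^\infty$ space. The coordinates of $(q,u)$ are integrals of $\varphi$ against integrable functions, so $\mathcal K$ is compact and convex.

An extreme point $e$ of $\mathcal K$ is the unique lexicographic maximizer of some finite list of linear functionals. Indeed, unless $\mathcal K=\{e\}$, a supporting hyperplane at $e$ cuts out a face of lower dimension in which $e$ is extreme, and we can repeat the argument in that face.

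Assign to the packet $(i,t)$ the vector $(\mathbf e_i,t\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector. Then $(q,u)$ is the mean vector of the delivered packet. Consider the discipline that preempts whenever the list of functionals is lexicographically larger at the new packet. It delivers a lexicographic maximizer of every busy period. It therefore maximizes the mean lexicographically, and so attains $e$.

Finally, every point of $\mathcal K$ is a finite convex combination of extreme points. It is attained by randomizing among the corresponding disciplines at the start of each busy period. ∎

### B. Proof of Theorem 1

The case $q_i=0$ is immediate, so assume $q_i>0$. The system is obtained by running the vacancy chain and inserting an independent busy period at each birth. Births occur at rate $\rho(1-\pi^B(B))=1/\ell_\infty$ per unit of idle time. The server is therefore busy a fraction $c$ of the time.

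Fix a stationary instant, and number the completed busy periods $1,2,\dots$ backwards from it. They are i.i.d., and are independent of the vacancy chain and of any busy period in progress. Let $G$ be the first of them that delivered a packet of source $i$, so that $\Pr(G>n)=(1-q_i)^n$. The AoI is the sum of three terms.

1. *The elapsed part of the busy period in progress, if any.* Its mean is $c$.

2. *The completed busy time since the packet was generated,* which is $\sum_{n\le G}S_n-U_G$. By Wald's identity, its mean is $(1-u_i)/q_i$.

3. *The idle time since busy period $G$.* It consists of $G$ intervals.

If the server is idle, the vacancy chain is seen from a stationary instant of its own clock. A birth-death chain is reversible [18], and time reversal turns births into deaths. The wait for the next death has mean $1/\beta$, plus $1/\rho$ if the chain starts at $0$. The successive intervals in the third term therefore have means $\ell_0,\ell_1,\dots$.

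If the server is busy, the chain is seen from a typical birth, and every interval has mean $\ell_\infty$. (When $\beta=\infty$, all intervals have mean $1/\rho$ in both cases.) The third term thus has mean

$$\sum_{n\ge0}(1-q_i)^n\big[(1-c)\ell_n+c\,\ell_\infty\big].$$

Adding the three means and using $c\,\ell_\infty=1-c$ gives (3). ∎

### C. Proof of Proposition 2

The series follows from (2) by summation by parts. The other claims are immediate for $\beta=\infty$, so let $\beta<\infty$. We have

$$Y_{n+1}=\min\{\max(Y_n,1)+X_n,\ B\}-1,\tag{10}$$

where the $X_n$ are independent and count the points of a rate-$\rho$ Poisson process in an $\mathrm{Exp}(\beta)$ time. The right side is nondecreasing in $Y_n$ and $X_n$. Since $Y_0$ and the $X_n$ increase stochastically with $\rho$, each $\ell_n$ is nonincreasing in $\rho$. Continuity is clear, and the claims for $\ell_\infty$ follow from its formula.

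Deaths into state $k$ occur at the stationary rate $\beta\pi^B(k+1)\propto r^k$. Hence $\pi^{B-1}$ is stationary for (10). It is also the limit law, because this chain is irreducible and aperiodic on $\{0,\dots,B-1\}$. Thus $\ell_n\to\ell_\infty$.

With $\alpha=\pi^B(B)$, we have $\pi^B=(1-\alpha)\pi^{B-1}+\alpha\delta_B$. It follows that $Y_1\sim(1-\alpha)\pi^{B-1}+\alpha\delta_{B-1}$, which is stochastically smaller than $Y_0$. By the monotonicity of (10), $Y_n$ decreases stochastically in $n$. Therefore $\ell_n$ is nondecreasing in $n$, and $h_n\ge0$.

Next, $H(0)=1+\ell_\infty\le1+1/\beta+1/\rho$, and

$$H(1)=h_0=1+\frac{\ell_\infty(1+\ell_0)}{1+\ell_\infty}\ge1+\ell_0>1+\frac1\beta.$$

If $B=1$, then $Y_n=0$ for $n\ge1$, so $h_n=0$ for $n\ge2$. If $B\ge2$, we use $\ell_0=Z_{B+1}/(\rho Z_B)$ and $Z_B^2-Z_{B-1}Z_{B+1}=r^B$. The arithmetic-geometric mean inequality $Z_k\ge(k+1)r^{k/2}$ gives

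$$\frac{\ell_\infty-\ell_0}{\ell_0}=\frac{r^B}{Z_{B-1}Z_{B+1}}\le\frac1{B(B+2)}\le\frac18.$$

Hence $\sum_{n\ge1}h_n\le\ell_\infty-\ell_0\le h_0/8$. ∎

### D. Proof of Theorem 2

Let $(q,u)$ belong to the given discipline. For $(q',u')\in\mathcal K$, with average ages $\Delta'_i$, define

$$f_i=u_i'+(\Delta_i-c)q_i'-H(q_i'),\qquad \Lambda_i=(u_i'-u_i)+x_i(q_i'-q_i).$$

By (3), $\Delta_i'<\Delta_i$ if and only if $f_i>0$. The function $f_i$ is concave, vanishes at $(q,u)$, and has tangent $\Lambda_i$ there. So if all $f_i$ are positive at some point, all $\Lambda_i$ are positive there. Conversely, if all $\Lambda_i$ are positive at some point, a small step from $(q,u)$ toward that point makes all $f_i$ positive.

By Proposition 1, the discipline is therefore weakly Pareto optimal if and only if the convex set $\Lambda(\mathcal K)$ misses the open positive orthant. By the separating hyperplane theorem, this holds if and only if $\sum_ib_i\Lambda_i\le0$ on $\mathcal K$ for some nonzero $b\ge0$. This inequality says that the discipline maximizes $\mathbb E[b_I(x_I+U)]$ over all selection rules. Equivalently, it almost surely delivers a maximizer of (5).

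Since $H(q_i)-u_i\ge1-\bar u>0$, the weighted sum tends to infinity when some $q_i\to0$. It is continuous elsewhere on $\mathcal K$, so it attains its minimum. At a minimizer, its derivative toward $(q',u')$ equals $-\sum_i(w_i/q_i)\Lambda_i$ and must be nonnegative. This is the preceding inequality with $b_i=w_i/q_i$. ∎

### E. Proof of Proposition 3

Set

$$a=\bar u+\frac1\rho=1+\frac1{\rho(1+\rho)}.$$

By (1), $\mathbb E[V-a]=-1/\rho$ and $\mathrm{Var}(V)=1-(1+\rho)^{-2}$. Substitution gives two expressions for $K$:

$$K=\rho\Big(1-a+\frac{a^2}2\Big)-\frac a{1+\rho}=\frac\rho2\,\mathbb E[(V-a)^2]-\frac1\rho.\tag{11}$$

**Part (a).** Let $M$ be the maximum of $(t-a)/z_i$ over the packets $(i,t)$ of a busy period. Since $\sum_iq_i/z_i=1$,

$$\Big\langle\frac{u_i}{q_i}\Big\rangle=\sum_i\frac{u_i}{z_i}=a+\mathbb E\Big[\frac{U-a}{z_I}\Big]\le a+\mathbb E[M].\tag{12}$$

*Step 1: The law of $M$.* For real $x$, define

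$$\tau_i(x)=(a+z_ix)^+,\qquad \phi(x)=\langle\tau_i(x)\rangle,\qquad J(x)=\langle\mathbf 1\{a+z_ix\ge0\}\rangle.$$

The first packet has value at most $x$ with probability $J(x)$. The later packets all do if no source $i$ has an arrival in $(\tau_i(x),S)$. Hence

$$\Pr(M\le x)=J(x)\Psi(x),\qquad \Psi(x)=\mathbb E\exp\big(-\rho\langle(S-\tau_i(x))^+\rangle\big)\ge\frac1{1+\rho}.$$

Jensen's inequality gives $\langle(S-\tau_i)^+\rangle\ge(S-\phi)^+$, and $y\mapsto e^{-y}$ is 1-Lipschitz on $[0,\infty)$. Also, for $y\ge0$, we have $\mathbb E[(S-y)^+]=e^{-y}$ and $\mathbb E[e^{-\rho(S-y)^+}]=1-\bar ue^{-y}$. Together these give

$$\Psi\ge1-\bar ue^{-\phi}-\rho\big(\langle e^{-\tau_i}\rangle-e^{-\phi}\big).\tag{13}$$

*Step 2: Integration.* Almost everywhere, $\phi'(x)=\langle z_i\mathbf 1\{a+z_ix\ge0\}\rangle$. For $x>0$, we have $\phi'=J=1$. For $x<0$, the indicator selects the sources with the smallest $z_i$. Since $\langle z_i\rangle=1$, this implies $\phi'\le J$. Therefore

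$$\Pr(M\le x)\ge\phi'\Psi+\frac{J-\phi'}{1+\rho},\qquad \int_{\mathbb R}(J-\phi')\,dx=\Big\langle(1-z_i)\frac a{z_i}\Big\rangle=a\chi.$$

Insert these relations and (13) into

$$\mathbb E[M]=\lim_{X\to\infty}\Big(X-\int_{-\infty}^X\Pr(M\le x)\,dx\Big).$$

Since $\phi(-\infty)=0$ and $\phi(X)=a+X$ for $X>0$, we obtain

$$a+\mathbb E[M]\le\bar u-\frac{a\chi}{1+\rho}+\rho\Big(\frac1{N^2}\sum_{i,j}Q_{ij}-1\Big),\qquad Q_{ij}=\int_{\mathbb R}e^{-\tau_i}\,d\tau_j.\tag{14}$$

*Step 3: The pairwise integrals.* The substitution $y=\tau_j$ gives

$$Q_{ij}=\int_0^\infty\exp\Big(-\Big(a+\frac{z_i}{z_j}(y-a)\Big)^+\Big)dy.$$

In particular, $Q_{ii}=1$. Let $w_{ij}=1-z_j/z_i$. If $w=w_{ij}\ge0$, then $Q_{ij}=aw+1-w$ and $Q_{ji}=e^{-aw}/(1-w)$. With $s(y)=1-y+y^2/2-e^{-y}$, it follows that

$$Q_{ij}+Q_{ji}-2=\Big(1-a+\frac{a^2}2\Big)\frac{w^2}{1-w}-\frac{s(aw)}{1-w}.$$

Here $w^2/(1-w)=z_i/z_j+z_j/z_i-2$, whose sum over unordered pairs is $N^2\chi$. The function $s$ is increasing and $a>1$, so $s(aw)\ge s(w)\ge w^3/6-w^4/24\ge w^3/8$. Hence

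$$\frac1{N^2}\sum_{i,j}Q_{ij}-1\le\Big(1-a+\frac{a^2}2\Big)\chi-\frac1{8N^2}\sum_{i,j}\frac{(w_{ij}^+)^3}{1-w_{ij}}.$$

The function $(w^+)^3/(1-w)$ is convex on $(-\infty,1)$, and the average of $w_{ij}$ over $j$ is $1-1/z_i$. By Jensen's inequality, the last double sum is at least $N^2\omega$. Combining this with (11), (12) and (14) proves (7).

**Part (b).** Fix $v\in\mathbb R^N$ with $\langle v_i\rangle=0$ and $\langle v_i^2\rangle=1$. For small $\varepsilon>0$, put $y_i=1+\varepsilon v_i$, and consider the discipline that keeps the packet with the largest value of $(t-a)/y_i$.

*Step 1: First-order expansion.* Fix a source $i$. In this step, $\langle\cdot\rangle$ averages over $j$. A source-$j$ packet beats $(i,t)$ if it arrives after time $t+d_j(t)$, where

$$d_j(t)=\Big(\frac{y_j}{y_i}-1\Big)(t-a)=\varepsilon(v_j-v_i)(t-a)+O\big(\varepsilon^2(1+t)\big).$$

Let $f$ be an affine function. Conditioning on the winning arrival, and using the memorylessness of $S$, gives

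$$N\,\mathbb E\big[f(U)\mathbf 1\{I=i\}\big]=f(0)\Gamma(0)+\rho\int_0^\infty f(t)e^{-t}\,\big\langle\mathbf 1\{t+d_j(t)\ge0\}\big\rangle\,\Gamma(t)\,dt,$$

where

$$\Gamma(t)=\mathbb E\exp\big(-\rho\langle(S-\delta_j(t))^+\rangle\big),\qquad \delta_j(t)=(t+d_j(t))^+-t.$$

The averaged indicator is the probability of beating the first packet, and $\Gamma(t)$ is the probability of beating all other Poisson arrivals.

As a function of the vector $\delta$, the quantity $\Gamma$ is Lipschitz and equals $(1+\rho\langle\delta_j\rangle)/(1+\rho)+o(|\delta|)$. Always $|\delta_j|\le|d_j|$, and for fixed $t>0$ we have $\delta_j=d_j$ once $\varepsilon$ is small. Up to errors $o(\varepsilon)$, there are three contributions.

1. With the indicator replaced by $1$, dominated convergence shows that the integral term is $\bar u\int_0^\infty f(t)e^{-t}\big(1-\varepsilon\rho v_i(t-a)\big)dt$.

2. The $j$-th indicator vanishes on an initial interval of length $(y_i/y_j)(-d_j(0))^+$. Restoring the indicators contributes $-\bar uf(0)\langle(-d_j(0))^+\rangle$.

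3. The term $f(0)\Gamma(0)$ is $f(0)/(1+\rho)+\bar uf(0)\langle d_j(0)^+\rangle$.

The last two contributions sum to $f(0)(1+\varepsilon\rho v_ia)/(1+\rho)+o(\varepsilon)$. By (1), we conclude that

$$N\,\mathbb E\big[f(U)\mathbf 1\{I=i\}\big]=\mathbb E\big[f(V)\big(1-\varepsilon\rho v_i(V-a)\big)\big]+o(\varepsilon).$$

Taking $f(t)=1$ and $f(t)=t-a$, and using (11), gives

$$z_i=y_i+o(\varepsilon),\qquad n_i:=N(u_i-aq_i)=-\frac1\rho-2\varepsilon v_i\Big(K+\frac1\rho\Big)+o(\varepsilon).\tag{15}$$

In particular, $\chi=\varepsilon^2+o(\varepsilon^2)$.

*Step 2: Second-order expansion.* Let $W(\varepsilon)=\langle n_i/y_i\rangle$ be the expected maximum of $(t-a)/y_i$ over a busy period. This maximum is Lipschitz in small $\varepsilon$ with an integrable constant, and for each $\varepsilon$ its maximizer is almost surely unique. We may therefore differentiate under the expectation. By (15),

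$$W'(\varepsilon)=-\Big\langle\frac{v_in_i}{y_i^2}\Big\rangle=2K\varepsilon+o(\varepsilon).$$

Hence $W(\varepsilon)=-1/\rho+K\varepsilon^2+o(\varepsilon^2)$. Finally,

$$\Big\langle\frac{u_i}{q_i}\Big\rangle-a=\Big\langle\frac{n_i}{z_i}\Big\rangle=W(\varepsilon)+\Big\langle\frac{n_i}{y_iz_i}(y_i-z_i)\Big\rangle.$$

The differences $y_i-z_i$ are $o(\varepsilon)$ and sum to zero, while $n_i/(y_iz_i)=-1/\rho+O(\varepsilon)$. The last term is therefore $o(\varepsilon^2)$. Since $a-1/\rho=\bar u$, part (b) follows. ∎

### F. Proof of Theorem 3

Define

$$A_k=\frac{(-1)^kH^{(k)}(1/N)}{k!\,N^k}=\sum_nh_n\Pr\big(\mathrm{Bin}(n,1/N)=k\big)\ge0.$$

Then $T=A_0+A_1+A_2\ge h_0$, and (4) gives $A_2+A_3\le\sum_{n\ge2}h_n\le T/8$. For $0<z\le N$, write

$$H(z/N)=A_0+A_1(1-z)+A_2(1-z)^2+R(z).$$

Consider any discipline with finite ages. By (3) and $\langle z_i\rangle=1$,

$$\langle\Delta_i\rangle-\Delta^{\rm PS}=NT\chi+N\Big\langle\frac{R(z_i)}{z_i}\Big\rangle-\Big(\Big\langle\frac{u_i}{q_i}\Big\rangle-\bar u\Big).\tag{16}$$

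*Part (a).* For $z\le1$, we have $R(z)\ge0$ because $H'''\le0$. For $z>1$, convexity gives $R(z)\ge-A_2(z-1)^2$, and $H''''\ge0$ gives $R(z)\ge-A_3(z-1)^3$. Averaging these two bounds with weights $(z-1)/z$ and $1/z$ yields

$$R(z)\ge-(A_2+A_3)\frac{(z-1)^3}{z}.$$

Hence $\langle R(z_i)/z_i\rangle\ge-T\omega/8$. By (7) and (16),

$$\langle\Delta_i\rangle-\Delta^{\rm PS}\ge(NT-K)\chi+\frac{\rho-NT}8\,\omega\ge\frac{\rho-K}8\,\omega\ge\frac{\rho\,\omega}{16}.$$

The second inequality uses $K\le NT$ and $\chi\ge\omega/8$, and the third uses $K<\rho/2$. Thus LCFS-PS is a minimizer. Any minimizer has $\omega=0$, so all $q_i=1/N$. In that case (16) equals $\bar u-\mathbb E[U]$, which vanishes only for LCFS-PS.

*Part (b).* Along the family of Proposition 3(b), we have $R(z_i)=O(\chi^{3/2})$. So (16) equals $(NT-K)\chi+o(\chi)$, which is negative for small $\chi$. A minimizer exists by Theorem 2, and it has $\min_i\Delta_i\le\langle\Delta_i\rangle<\Delta^{\rm PS}$. It differs from LCFS-PS, so Corollary 2(b) gives $\max_i\Delta_i>\Delta^{\rm PS}$. ∎

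### G. Proof of Theorem 4

For a vector $q$, write $q(A)=\sum_{i\in A}q_i$. Let $0=k_0<\dots<k_m=N$ be the breakpoints of the convex minorant. Put $P_l=\{1,\dots,k_l\}$ and $C_l=P_l\setminus P_{l-1}$. Then $q^*$ is constant on each $C_l$, and $q^*(P_l)=g(P_l)$.

*Existence of $\mathcal D^*$.* The function $g$ is increasing and submodular, because it is an increasing concave function of $\rho_A$. The ordering of the rates gives $g(A)\ge g_{|A|}$. For any set $A$, submodularity and the minorant property imply

$$g(A)\ge\sum_l\big[g(P_{l-1}\cup(A\cap C_l))-g(P_{l-1})\big]\ge\sum_l\big[g_{k_{l-1}+|A\cap C_l|}-g_{k_{l-1}}\big]\ge q^*(A).$$

Edmonds' theorem [16] states that, for an increasing submodular $g$ with $g(\emptyset)=0$, the polytope

$$\{q:\ q(A)\le g(A)\text{ for all }A,\text{ with equality for }A=\{1,\dots,N\}\}$$

is the convex hull of the vectors that satisfy $q(A)=g(A)$ on all initial segments of some ranking. These vectors are exactly the delivery shares of the priority disciplines. Hence a mixture $\mathcal D^*$ of priority disciplines has shares $q^*$.

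Let $F(q)=H(q)/q$, which is decreasing and convex. Since $u_i\ge0$, (3) gives

$$kL_k(\mathcal D^*)\le\sum_{i\le k}\big(c+F(q_i^*)\big).\tag{17}$$

*Lower bound.* Let $\mathcal D$ have finite ages and the vector $(q,u)$. Clearly $q(A)\le g(A)$. Also, $u(A)$ is at most the mean arrival time of the last packet from $A$, taken as $0$ if there is none. As in (1), this mean is $\rho_A/(1+\rho_A)=\bar u\,g(A)$. Thus, for every $l$,

$$q(P_l)\le q^*(P_l),\qquad u(P_l)\le\bar u\,q^*(P_l).\tag{18}$$

For fixed $u_i<1$, the map $q\mapsto(H(q)-u_i)/q$ is convex, being a product of positive, nonincreasing, convex functions. Take its tangent at $q_i^*$ and drop the nonnegative term $u_iq_i/(q_i^*)^2$. This gives

$$\Delta_i\ge c+F(q_i^*)+F'(q_i^*)(q_i-q_i^*)-\frac{2u_i}{q_i^*}.$$

The weights $-F'(q_i^*)$ and $1/q_i^*$ are positive, nonincreasing in $i$, and constant on each block $C_l$. Restricted to $P_l$, they are therefore nonnegative combinations of the indicators of $P_1,\dots,P_l$. By (18),

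$$\sum_{i\in P_l}F'(q_i^*)(q_i-q_i^*)\ge0,\qquad \sum_{i\in P_l}\frac{u_i}{q_i^*}\le\bar u\,k_l.$$

Consequently, at every breakpoint $k=k_l$,

$$kL_k(\mathcal D)\ge\sum_{i\le k}\big(c+F(q_i^*)-2\bar u\big).\tag{19}$$

Both sides are zero at $k=0$. The left side is the sum of the $k$ largest ages, so it is concave in $k$. The right side is linear between breakpoints. Hence (19) holds for every $k$, and comparison with (17) completes the proof. ∎
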